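\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[margin=27mm]{geometry}

\newcommand\eps\varepsilon
\newcommand\ph\varphi
\newcommand\Spec{{\rm Spec}\,}
\newcommand\BDO{{\rm BDO}}
\newcommand\ind{{\rm ind}\,}
\newcommand\Ind{{\rm Ind}\,}
\newcommand\sgn{{\rm sgn}\,}
\newcommand\diag{{\rm diag}}
\newcommand\im{{\rm im}\,}
\newcommand\C{{\mathbb C}}
\newcommand\R{{\mathbb R}}
\newcommand\Z{{\mathbb Z}}
\newcommand\N{{\mathbb N}}
\newcommand\cI{{\mathcal I}}
\newcommand\cC{{\mathcal C}}
\newcommand\cF{{\mathcal F}}
\newcommand\cN{{\mathcal N}}
\newcommand\cQ{{\mathcal Q}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

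\begin{document}
\title{\bf Finite sections: generic stability for invertible real symmetric band-dominated operators up to dimension three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\footnotesize {\sc Abstract.}
Let $A$ be an invertible real symmetric band-dominated operator on $\ell^2(\Z^d)$ with $d\le3$. We show that there are orthogonal band operators $U$, arbitrarily close to the identity, such that the finite sections of $U^\top AU$ on all cubes $\{-n,\dots,n\}^d$ are uniformly invertible. Stability of the finite section method is therefore an open and dense property among such operators, and after a generic band-dominated rotation of the basis spectral pollution is nowhere dense. The stability results also hold for complex symmetric operators, with unitary $U$, if $d\le2$. Both bounds on $d$ are sharp. On $\ell^p(\Z)$, $1<p<\infty$, no symmetry is needed: stability is generic among the invertible band-dominated operators of plus-index zero. The proofs give no estimate for the bandwidth of $U$ or for the stability constant.
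\end{quote}

\noindent
{\it Mathematics subject classification (2020):} 65J10; Secondary 47A10, 47B36, 46L80.\\
{\it Keywords and phrases:} finite sections, stability, spectral pollution, genericity, real rank zero

\section{Introduction}
Let $A$ be a bounded operator on $\ell^2(\Z^d,\C^m)$. It is a {\sl band operator} if its matrix has only finitely many nonzero diagonals. It is {\sl band-dominated}, $A\in\BDO$, if it is a norm limit of band operators. Throughout we fix a compact convex set $\Delta\subset\R^d$ with $0$ in its interior, for instance a cube or a ball, and let $P_n$ be the coordinate projection belonging to $\Lambda_n:=n\Delta\cap\Z^d$.

The finite section method replaces $Ax=b$ by $A_nx_n=P_nb$, where $A_n:=P_nAP_n$ acts on $\im P_n$. For invertible $A$, it converges for every $b$ exactly when $(A_n)$ is {\sl stable}, which means $\limsup\|A_n^{-1}\|<\infty$; see \cite{BoSi,RaRoSi,Li:Book}.
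\medskip

{\bf The questions.\ }
Lindner and Schmeckpeper \cite{LiSch} describe $(A_n)$ by its {\sl stability indicators}: $A$ itself, and the limits of $A_n$ as seen from the boundary of $\Lambda_n$. Stability amounts to the invertibility of all indicators, and the indicators other than $A$ account for spectral pollution. For $d\ge2$ there may be uncountably many of them, and their spectra may cover whole intervals in a gap of $\Spec A$. The criterion does not say how restrictive all these conditions are. So we ask:

\smallskip\noindent
\begin{tabular}{p{5mm}ll}
&(Q1)&Among invertible operators, is stability the rule or the exception?\\
&(Q2)&Can an unstable method be repaired by a small local change of basis?\\
&(Q3)&Does pollution that fills an interval survive such changes?
\end{tabular}
\medskip

{\bf Main results.\ }
The answers depend on the dimension and on the symmetry of $A$. We call $A$ {\sl complex symmetric} if its matrix equals its transpose $A^\top$, and {\sl real symmetric} if the matrix is also real. Discrete Schr\"odinger operators with bounded real potential are of the second kind.

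\begin{theorem}\label{thm:main}
Let $A\in\BDO$ be invertible, and suppose that
\[
\text{{\bf a)} $A$ is real symmetric and $d\le3$,}\qquad\text{or}\qquad
\text{{\bf b)} $A$ is complex symmetric and $d\le2$.}
\]
Then for every $\eps>0$ there is a unitary band operator $U$, real in case a), such that
\[
\|U-I\|<\eps\qquad\text{and}\qquad \sup_{n\in\N}\ \|(P_nU^\top AUP_n)^{-1}\|<\infty .
\]
\end{theorem}

No periodicity is assumed, and one $U$ serves all $n$. The equation itself is unchanged: the vectors $U(P_nU^\top AUP_n)^{-1}P_nU^\top b$ converge to $A^{-1}b$ for every $b\in\ell^2$.

\begin{corollary}\label{cor:generic}
In both cases of Theorem \ref{thm:main}, the operators with stable finite sections are open and dense among the invertible operators in $\BDO$ of the respective symmetry. For real symmetric operators with $d\le2$, and for complex symmetric ones with $d=1$, they are open and dense among all operators in $\BDO$ of that symmetry.
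\end{corollary}

\begin{corollary}\label{cor:pollution}
Let $A\in\BDO$ be real symmetric, let $d\le3$, and let $C\subset\R\setminus\Spec A$ be countable. For all $U$ in a dense $G_\delta$ subset of the group of real orthogonal operators in $\BDO$, the pollution set
\[
\big(\limsup\Spec P_nU^\top AUP_n\big)\setminus\Spec A
\]
is nowhere dense in $\R$ and disjoint from $C$. Here $\limsup$ is the set of partial limits.
\end{corollary}

One dimension higher, instability becomes robust.

\begin{theorem}\label{thm:sharp}
In each of the following classes there are an invertible band operator $A$, with $m=1$, and $\eta>0$ such that no $B\in\BDO$ of that class with $\|B-A\|<\eta$ has a stable subsequence of finite sections:
\[
\text{real symmetric, $d\ge4$;}\qquad\text{complex symmetric, $d\ge3$;}\qquad\text{complex Hermitian, $d\ge2$.}
\]
\end{theorem}

In the two selfadjoint classes this can be applied to $B-\lambda I$. It shows that pollution fills an interval for an open set of operators.

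The main setting of \cite{LiSch} is $\ell^p(\Z)$, with sections from $-n$ to $n$. There we can drop all symmetry assumptions. Let $P_+$ be the projection onto the sites $0,1,2,\dots$, so that $\ind P_+AP_+$ is the {\sl plus-index} of $A$.

\begin{theorem}\label{thm:1D}
For $1<p<\infty$, the band-dominated operators on $\ell^p(\Z)$ with stable finite sections form an open and dense subset of the invertible band-dominated operators of plus-index zero.
\end{theorem}

{\bf What is not claimed.\ }
These are existence results. We bound neither the bandwidth of $U$ nor the supremum in Theorem \ref{thm:main}, and we give no algorithm for $U$. Corollary \ref{cor:pollution} says that the spurious eigenvalues can be moved into a thin set. It does not say that they disappear.
\medskip

{\bf History: coping with instability.\ }
Stability criteria in terms of boundary operators go back to Kozak; see \cite{RaRoSi,LiSch} for their development. When the criterion fails, one can pass to subsequences or adapt the cut-off points, as discussed in \cite{Li:Two,CWLi}. Lindner \cite{Li:Two} shows that a stable subsequence need not exist, and he uses rectangular sections instead. Recent work also replaces the plain sections, by local patches \cite{CWLiSei} or by truncations with a dissipative barrier \cite{CoMa}. The closest genericity result that we know is the theorem of Gohberg, Krein and Bojarski on generic partial indices \cite{GoKr,Boj}. It gives the analogue of Theorem \ref{thm:1D} for block Laurent operators on $\Z$.
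\medskip

{\bf More history: almost commuting matrices.\ }
Our proof borrows an idea from Friis and R\o rdam's proof of Lin's theorem \cite{FrRo}. They make a hole in the joint spectrum of an almost commuting pair by means of an invertible approximant. Loring and S\o rensen \cite{LoSo} did this for real symmetric matrices. The matrix \eqref{eq:D} below is a spectral localizer in the sense of Loring \cite{Lo}. The count of Clifford generators that produces our dimension bounds is the one behind Kitaev's periodic table \cite{Ki}, and Theorem \ref{thm:sharp} is an instance of the bulk--boundary correspondence \cite{PrSB}. Decompositions into strips also occur in Bols' recent construction of Wannier bases \cite{Bols}.
\medskip

{\bf What is added here.\ }
Vanishing K-theoretic invariants do not by themselves provide small perturbations. We prove that a gap can be opened by an arbitrarily small band-dominated perturbation along any boundary of dimension at most two, provided the operator is real symmetric (Section \ref{sec:gap}). In particular, the real uniform Roe algebra of $\Z^2$ has real rank zero, although the complex one does not \cite{LiWi}. We then realize such perturbations by rotating the basis. This decouples the infinitely many sections (Section \ref{sec:rot}).

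\section{Two examples}
In this section $\Delta$ is the cube $[-1,1]^d$.

\begin{example}\label{ex:flip}{\bf (a chain of flips)\ }
Let $F$ act on $\ell^2(\Z)$ by exchanging the sites $2j$ and $2j+1$ for every $j$; compare \cite[Ex.\,2.2]{LiSch}. Each interval $\{-n,\dots,n\}$ cuts one pair, so each section has a zero row. Rotating the basis by an angle $\theta$ within every pair turns the blocks of $F$ into
\[
\begin{pmatrix}\sin2\theta&\cos2\theta\\ \cos2\theta&-\sin2\theta\end{pmatrix}.
\]
The cut pair now contributes the eigenvalue $\pm\sin2\theta$, so the sections are stable for small $\theta\ne0$.
\end{example}

\begin{example}{\bf (a polluted interval)\ }
For $d\ge2$ let $L$ be the adjacency operator of $\Z^{d-1}$, and put $A=F\otimes I+t\,I\otimes L$ with small $t>0$. The spectrum of $A$ lies near $\pm1$. The cut pairs form a face of the cube, on which $A_n$ acts as $tL_n$. So pollution fills the interval $[-2t(d-1),2t(d-1)]$.

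The rotation from Example \ref{ex:flip} merely shifts this interval. Instead, let the sign of $\theta$ follow a checkerboard pattern on $\Z^{d-1}$. The operator on the face becomes the sum of $t\cos2\theta\,L_n$ and a checkerboard potential $\pm\sin2\theta$. These two terms anticommute, so the sum has no spectrum in $(-|\sin2\theta|,|\sin2\theta|)$, and the sections are stable.

This trick depends on the special form of $L$ and on the energy being $0$. Theorem \ref{thm:main} supplies a substitute for arbitrary coefficients.
\end{example}

\section{Tools and notations}\label{sec:tools}
In Sections \ref{sec:tools}--\ref{sec:rot} the scalars are real.
\medskip

{\bf Spaces and stacks.\ }
A {\sl space} is a countable set $X$ with a metric that may take the value $\infty$, such that for each $R<\infty$ the balls of radius $R$ have uniformly bounded cardinality. Its {\sl components} are the classes of points at finite distance from each other.

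Fix a finite-dimensional Euclidean space $E$. An operator $B$ on $\ell^2(X,E)$ has {\sl propagation} at most $R$ if $B_{xy}=0$ whenever ${\rm dist}(x,y)>R$. The norm closure of the bounded operators of finite propagation is a real $C^*$-algebra, denoted by $\BDO(X)$. Its elements are block diagonal with respect to the components. A {\sl stack} $\oplus B_n$ of operators on spaces $X_n$ acts on the disjoint union of the $X_n$, which are placed at infinite distance from each other.
\medskip

{\bf Subsets and their dimension.\ }
For $Y\subset X$ let $Y^R$ be its $R$-neighbourhood. Let $\cI(Y)$ be the closure of the set of finite propagation operators that are supported in some $Y^R\times Y^R$. This is an ideal in $\BDO(X)$. A symmetric $H\in\BDO(X)$ is invertible modulo $\cI(Y)$ if and only if there is $c>0$ with
\begin{equation}\label{eq:gapoff}
f(H)\in\cI(Y)\quad\text{for all continuous $f$ supported in $(-c,c)$.}
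\end{equation}
It is sufficient that $H^2+T$ be invertible for some $T\in\cI(Y)$.

\begin{definition}
We write $\dim Y\le0$ if the intersections of $Y$ with the components of $X$ have uniformly bounded diameter. For $q\ge1$ we write $\dim Y\le q$ if there are a Lipschitz map $\ph:X\to\R^q$ and a number $N$ such that, within any one component, at most $N$ points of $Y$ are mapped into any one unit cube.
\end{definition}

If $\dim Y\le q$, then also $\dim Y^R\le q$ for every $R$.
\medskip

{\bf Even and odd operators.\ }
A {\sl $k$-structure} on $E$ consists of orthogonal maps $J_1,\dots,J_k$ with
\[
J_i^2=-I,\qquad J_iJ_j=-J_jJ_i\quad(i\ne j).
\]
They act on $\ell^2(X,E)$ site by site. An operator is {\sl even} if it commutes with all $J_i$, and {\sl odd} if it anticommutes with all of them. Even functions of an odd symmetric operator are even, and odd functions of it are odd. The projections $B\mapsto\frac12(B\pm J_iBJ_i^{-1})$ and $B\mapsto\frac12(B\pm B^\top)$ commute with each other. So approximants, and representatives of cosets, can always be chosen with the right parity and symmetry.

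For $k=0$ every operator is both even and odd. This is the setting of Theorem \ref{thm:main}\,a). For part b) take $E=\C^m$, regarded as a real space, with $k=1$ and $J_1=i$. The odd symmetric operators are then the maps $x\mapsto\overline{Ax}$ with complex symmetric $A$. The even orthogonal operators are the complex unitaries $U$, and conjugation by $U$ replaces $A$ by $U^\top AU$.

The dimension bounds originate in the following observation, which is false for $k=3$.

\begin{lemma}\label{lem:mass}
For $k\le2$, every finite-dimensional Euclidean space with a $k$-structure carries an odd symmetric involution.
\end{lemma}
\begin{proof}[\bf Proof]
For $k=0$ take the identity. For $k=1$ the space is an orthogonal sum of subspaces with orthonormal bases $e,J_1e$; take $\diag(1,-1)$ on each. For $k=2$ use bases $e,J_1e,J_2e,J_1J_2e$ and $\diag(1,-1,-1,1)$.
\end{proof}

\section{Opening a gap}\label{sec:gap}
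\begin{theorem}\label{thm:gap}
Let $E$ carry a $k$-structure, let $Y\subset X$ with $\dim Y\le q$, and assume $k+q\le2$. Let $H\in\BDO(X)$ be odd, symmetric and invertible modulo $\cI(Y)$. Then for every $\eps>0$ there is an odd symmetric $H'\in\BDO(X)$ with
\[
\|H'-H\|\le2\eps\qquad\text{and}\qquad|H'|\ge\eps I .
\]
\end{theorem}

It is enough to approximate $H$ by invertible odd symmetric operators. Indeed, if $H_1$ is one with $\|H_1-H\|\le\eps$, then $H'=H_1+\eps\,\sgn H_1$ has the required properties. We use induction on $q$, for all spaces and all admissible $k$ at once.

\subsection{Dimension zero}\label{sec:dim0}
Take $c$ from \eqref{eq:gapoff} and $0<\eps<c$. Let $Q$ be the spectral projection of $H$ for $[-\eps,\eps]$. Choose $f$ as in \eqref{eq:gapoff} with $f=1$ on $[-\eps,\eps]$. On each component $f(H)$ is compact. Hence $\im Q$ is finite-dimensional there, and it is invariant under the $J_i$. Lemma \ref{lem:mass}, applied on each component, gives an odd symmetric $M$ with $M^2=Q$.

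The operator $H+V$ with $V=\eps M-HQ$ is odd, symmetric and invertible, and $\|V\|\le2\eps$. Since $V=f(H)Vf(H)$, the compressions of $V$ to $Y^R$ converge to $V$ in norm as $R\to\infty$. They are block diagonal with respect to the components, so they have finite propagation by $\dim Y\le0$. Thus $V\in\BDO(X)$.

\subsection{Thin subalgebras}
Now let $q\ge1$, and assume the theorem for $q-1$. Let $\cF$ be the algebra of bounded sequences $(B_\nu)_{\nu\in\N}$ in $\BDO(X)$, let $\cN$ be the ideal of null sequences, and put $\cQ:=\cF/\cN$. We identify operators with constant sequences.

Suppose that for each $\nu$ we have a set $Z_\nu\subset X$, partitioned into pieces. Let $\tilde Z_\nu$ be the space obtained by moving the pieces to infinite distance from each other. Extension by zero embeds $\BDO(\tilde Z_\nu)$ in $\BDO(X)$. The cosets of bounded sequences with $B_\nu\in\BDO(\tilde Z_\nu)$ form a $C^*$-subalgebra $\cC$ of $\cQ$. We call $\cC$ {\sl thin} if $\dim\tilde Z_\nu\le q-1$ for all large $\nu$, where $\tilde Z_\nu$ is viewed as a subset of itself. No uniformity in $\nu$ is required.

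The next lemma opens a gap in that part of an element $h$ which is marked by a cut-off $\chi$, provided this part lies in a thin subalgebra.

\begin{lemma}\label{lem:mark}
Let $E$ carry a $k$-structure with $k+q-1\le2$, and let $\cC$ be thin. Let $h,\chi\in\cQ$ be commuting symmetric elements such that
\[
h\text{ is odd},\qquad\chi\text{ is even},\qquad0\le\chi\le1,\qquad\chi\in\cC,\qquad h\chi\in\cC .
\]
Suppose that, for some $c\in(0,1]$, we have $|h|\ge c$ at all points of the joint spectrum of $(h,\chi)$ at which $0<\chi<1$. Let $0<\eta<c/4$ and $\beta(t):=\max(\eta-|t|,0)$. Then there is an odd symmetric $v\in\cC$ with
\begin{equation}\label{eq:v}
v^2=\beta(h)^2\chi,\qquad v\chi=\chi v=v,\qquad vh=hv=|h|\beta(h)\chi .
\end{equation}
\end{lemma}
\begin{proof}[\bf Proof]
We turn the marked part of $h$ into the boundary spectrum of an auxiliary operator. The device is known from domain wall fermions \cite{Sh}.

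Let $S$ be the forward shift on $\ell^2(\N_0)$. Consider the algebras $\BDO(\tilde Z_\nu\times\N_0)$ with fibre $E\oplus E$ and $k$-structure $\diag(J_i,-J_i)$. In the algebra of their bounded sequences modulo null sequences, put
\[
\hat h:=\begin{pmatrix}h\chi&T\\ T^\top&-h\chi\end{pmatrix},\qquad T:=S+2(1-\chi).
\]
This element is odd and symmetric, and
\[
\hat h^2=\diag\big(h^2\chi^2+TT^\top,\ h^2\chi^2+T^\top T\big).
\]
Let $e$ be the projection onto the site $0\in\N_0$ in the first copy of $E$. The corner cut out by $e$ is $\cC$.

The elements $h\chi$ and $\chi$ commute with each other and with $S$ and $S^\top$. So identities and inequalities for $\hat h$ can be checked pointwise on the joint spectrum, where $h$ and $\chi$ are numbers. There are three cases.
\begin{itemize}\itemsep0mm
\item If $\chi\le\frac14$, then $T$ is invertible with $\|T^{-1}\|\le2$, so $|\hat h|\ge\frac12$.
\item If $\frac14<\chi<1$, then $|\hat h|\ge|h|\chi\ge c/4$.
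\item If $\chi=1$, then $T=S$. So $\hat he=he$, and $|\hat h|\ge1$ on the orthogonal complement of $\im e$.
\end{itemize}
Consequently
\begin{equation}\label{eq:hat}
\hat h^2+e\ge c^2/16,\qquad\beta(\hat h)=\beta(h)\chi\,e,\qquad|\hat h|\beta(\hat h)=|h|\beta(h)\chi\,e .
\end{equation}

Represent $\hat h$ by odd symmetric operators $\hat h_\nu$. By the inequality in \eqref{eq:hat}, $\hat h_\nu$ is invertible modulo $\cI(\tilde Z_\nu\times\{0\})$ for large $\nu$. By the induction hypothesis, changing it by at most $1/\nu$ makes it invertible. The signs of these invertible operators define an odd symmetric involution $s$ with $s\hat h=\hat hs=|\hat h|$.

The element $s\beta(\hat h)=\beta(\hat h)s$ is odd and symmetric. By \eqref{eq:hat} it lies in the corner of $e$, so it equals $ve$ for some $v\in\cC$. Squaring gives $v^2=\beta(h)^2\chi$. Hence $v^2(1-\chi)=0$, and so $v\chi=\chi v=v$. Finally, compress the identity $s\beta(\hat h)\hat h=|\hat h|\beta(\hat h)$ by $e$. This gives $vh\chi=|h|\beta(h)\chi$. The left side is $vh$, and the right side is symmetric, so it also equals $hv$.
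\end{proof}

\subsection{The induction step}
Let $H$ be as in Theorem \ref{thm:gap}. After scaling, \eqref{eq:gapoff} holds with $c=1$. Fix $0<\eps<\frac1{16}$. We shall find an invertible odd symmetric element of $\cQ$ within $2\eps$ of $H$. Every sufficiently late term of an odd symmetric representative is then invertible and within $3\eps$ of $H$, which proves the theorem.
\medskip

{\bf Step 1: strips.\ }
Let $\ph=(\ph_1,\dots,\ph_q)$ be the map in the definition of $\dim Y\le q$. Let $\Xi_\nu$ be multiplication by $\sin(\ph_1/\nu)$. The Lipschitz constants of these functions tend to zero, so $\|[\Xi_\nu,B]\|\to0$ for every $B\in\BDO(X)$. Hence $\Xi=(\Xi_\nu)$ is an even symmetric element of $\cQ$ that commutes with $H$. Put
\[
Z^\pm_\nu:=\{x\in Y^\nu:\ \pm\sin(\ph_1(x)/\nu)>-\tfrac12\},\qquad Z^0_\nu:=Z_\nu^+\cap Z_\nu^- .
\]
In each of these sets, let two points belong to the same piece if they can be joined within the set by steps of length at most $\sqrt\nu$. Call the resulting algebras $\cC_+,\cC_-$ and $\cC_0$. Clearly $\cC_0\subset\cC_+\cap\cC_-$.

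All three are thin. For a fixed sign, the intervals on which $\pm\sin(\cdot/\nu)>-\frac12$ are more than $2\nu$ apart. So for large $\nu$, the function $\ph_1$ maps each piece into one such interval. If $q\ge2$, the map $(\ph_2,\dots,\ph_q)$ shows that the dimension is at most $q-1$. If $q=1$, the pieces have uniformly bounded cardinality. Being connected by steps of bounded length, they have uniformly bounded diameter.

For continuous $f$ on $\R^2$ we have
\begin{equation}\label{eq:member}
\begin{array}{ll}
f(\Xi,H)\in\cC_\pm&\text{if $f$ is supported in }\{(s,t):\pm s>-\frac12,\ |t|<1\},\\[1mm]
f(\Xi,H)\in\cC_0&\text{if $f$ is supported in }\{(s,t):|s|<\frac12,\ |t|<1\}.
\end{array}
\end{equation}
By linearity and approximation it suffices to check this for elements $f_1(\Xi)f_2(H)f_1(\Xi)$, where $f_1$ and $f_2$ have the corresponding supports. By \eqref{eq:gapoff} we may replace $f_2(H)$ by an operator $B$ of propagation at most $R$ that is supported in $Y^R\times Y^R$. For $\sqrt\nu\ge R$, the operator $f_1(\Xi_\nu)Bf_1(\Xi_\nu)$ lives on the relevant set $Z_\nu$ and is block diagonal with respect to its pieces. This proves \eqref{eq:member}.
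\medskip

{\bf Step 2: a hole in the joint spectrum.\ }
Give $E\oplus E$ the $(k+1)$-structure
\[
\begin{pmatrix}0&J_1\\J_1&0\end{pmatrix},\ \dots,\ \begin{pmatrix}0&J_k\\J_k&0\end{pmatrix},\ \begin{pmatrix}0&I\\-I&0\end{pmatrix}.
\]
Its odd symmetric elements are exactly the matrices $\left(\begin{smallmatrix}a&b\\b&-a\end{smallmatrix}\right)$ with $a$ even symmetric and $b$ odd symmetric. One of them is
\begin{equation}\label{eq:D}
D:=\begin{pmatrix}\Xi&H\\H&-\Xi\end{pmatrix},\qquad\text{with}\qquad|D|=\diag(\rho,\rho),\quad\rho:=(\Xi^2+H^2)^{1/2}.
\end{equation}
Let $\chi_0:[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[0,\frac14]$ and supported in $[0,\frac12)$. Put $\chi:=\chi_0(\rho)$. By \eqref{eq:member}, $\chi$ and the entries of $D\chi$ lie in $\cC_0$.

Since $(k+1)+(q-1)\le2$, Lemma \ref{lem:mark} applies to $D$ and $\diag(\chi,\chi)$, with $c=\frac14$ and $\eta=\eps$. It gives an odd symmetric $v$ with entries in $\cC_0$ and $\|v\|\le\eps$. By \eqref{eq:v},
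\[
(D+v)^2=(|D|+\beta(D))^2=\diag(r^2,r^2),\qquad r:=\max(\rho,\eps).
\]
Write $D+v=\left(\begin{smallmatrix}\Xi'&H'\\H'&-\Xi'\end{smallmatrix}\right)$. Then $\Xi'$ is even symmetric, $H'$ is odd symmetric, and
\begin{equation}\label{eq:hole}
\Xi'H'=H'\Xi',\qquad\Xi'^2+H'^2=r^2\ge\eps^2,\qquad\|H'-H\|\le\eps .
\end{equation}

{\bf Step 3: the two sides of the hole.\ }
By \eqref{eq:hole}, the part of the joint spectrum of $(\Xi',H')$ where $H'$ is small splits according to the sign of $\Xi'$. We mark the two halves. Let $\chi_1:\R\to[0,1]$ be even and continuous, equal to $1$ on $[-\frac\eps4,\frac\eps4]$ and supported in $[-\frac\eps2,\frac\eps2]$. Put
\[
f_\pm(s,t):=\chi_1(t)\,\min\big(1,\max(\pm2s/\eps,0)\big),\qquad\chi_\pm:=f_\pm(\Xi',H').
\]
On the joint spectrum, $|t|\le\eps/2$ forces $|s|>\eps/2$, so the second factor is $0$ or $1$ there. Therefore
\[
\chi_+\chi_-=0,\qquad\chi_++\chi_-=\chi_1(H'),
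\]
and $|H'|\ge\eps/4$ wherever $0<\chi_\pm<1$. The elements $\chi_\pm$ are even because $f_\pm$ is even in $t$.

We claim that $\chi_\pm$ and $H'\chi_\pm$ lie in $\cC_\pm$. Let $f$ stand for $f_\pm$ or $tf_\pm$. Choose a continuous $g$ with $g=0$ on $[0,\eps]$ and $g=1$ on $[2\eps,\infty)$. The elements $g(\rho)=g(r)$ and $\chi=\chi_0(r)$ commute with $\Xi,H,\Xi'$ and $H'$. From $v^2=\beta(D)^2$ we get $vg(\rho)=0$, that is,
\[
\Xi'g(\rho)=\Xi g(\rho),\qquad H'g(\rho)=Hg(\rho).
\]
Polynomial approximation now yields
\[
f(\Xi',H')\ =\ f(\Xi,H)\,g(\rho)\ +\ f(\Xi'\chi,H'\chi)\,(1-g(\rho)).
\]
The first term is in $\cC_\pm$ by \eqref{eq:member}. The second is in $\cC_0$, because $\Xi'\chi$, $H'\chi$ and $1-g(\rho)$ are. This proves the claim.

Now apply Lemma \ref{lem:mark}, with the original $k$-structure, to $H'$ and $\chi_\pm$, taking $c=\eps/4$ and $\eta=\eps/20$. We obtain odd symmetric elements $v_\pm$, and $v_+v_-=v_+\chi_+\chi_-v_-=0$. With $\beta$ now referring to this $\eta$, \eqref{eq:v} gives
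\[
(H'+v_++v_-)^2=\big(|H'|+\beta(H')\big)^2\ge\eta^2 .
\]
So $H'+v_++v_-$ is invertible, odd, symmetric and within $\eps+\eta<2\eps$ of $H$. This completes the proof of Theorem \ref{thm:gap}.\qed

\section{From one gap to all finite sections}\label{sec:rot}
Theorem \ref{thm:gap} would let us perturb each section separately. But the perturbed matrices must be the sections of a single operator, and a change of $A$ made for one $n$ also affects all larger $n$. Rotations avoid this: a rotation that takes place entirely inside or entirely outside $\Lambda_n$ leaves the singular values of the $n$-th section unchanged.

In this section $k\in\{0,1\}$ and $k+d\le3$, and $A\in\BDO(\Z^d)$ is odd, symmetric and invertible. By Section \ref{sec:tools}, this covers both cases of Theorem \ref{thm:main}.

\subsection{Shells}
Choose $w$ and an operator $A_w$ of propagation at most $w$ with
\begin{equation}\label{eq:w}
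\delta:=\|A-A_w\|<\|A^{-1}\|^{-1}.
\end{equation}
Let $\gamma$ be the Minkowski functional of $\Delta$. It is Lipschitz, and $\Lambda_n=\{x\in\Z^d:\gamma(x)\le n\}$. Choose $K\in\N$ such that $|x-y|\le w$ implies $|\gamma(x)-\gamma(y)|<K/2$. Define the {\sl shells}
\[
\Sigma_n:=\{x\in\Z^d:\ n-K/2<\gamma(x)\le n+K/2\}.
\]
Let $P_n^{\rm in}$ and $P_n^{\rm out}$ be the projections belonging to $\Sigma_n\cap\Lambda_n$ and $\Sigma_n\setminus\Lambda_n$. Then
\begin{equation}\label{eq:cross}
(I-P_n)A_wP_n=P_n^{\rm out}A_wP_n^{\rm in}.
\end{equation}

\begin{lemma}\label{lem:dim}
In the disjoint union of the sets $\Lambda_n$, the union $Y$ of the sets $\Sigma_n\cap\Lambda_n$ satisfies $\dim Y\le\max(d-1,1)$.
\end{lemma}
\begin{proof}[\bf Proof]
For $d=1$ take $\ph=0$. For $d\ge2$, the map $\Psi(x)=\gamma(x)x/|x|_\infty$, with $\Psi(0)=0$, is a bi-Lipschitz homeomorphism of $\R^d$ satisfying $|\Psi(x)|_\infty=\gamma(x)$. Put $\ph=(\Psi_i-\Psi_d)_{i<d}$.

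Along every line with direction $(1,\dots,1)$, the function $|\cdot|_\infty$ first has slope $-1$ and then slope $1$. So the points $y$ with $n-K/2<|y|_\infty\le n$ and with $(y_i-y_d)_{i<d}$ in a given unit cube are covered by two balls, whose radius depends only on $K$ and $d$. These balls contain a bounded number of points of $\Psi(\Z^d)$.
\end{proof}

\subsection{First: one residue class}
\begin{proposition}\label{prop:class}
For each $j\in\{1,\dots,K\}$ there are even antisymmetric operators $G\in\BDO(\Z^d)$ of arbitrarily small norm such that the sections
\[
P_ne^{-G}Ae^GP_n,\qquad n\in j+K\N_0,
\]
are uniformly invertible.
\end{proposition}
\begin{proof}[\bf Proof]
All stacks and sums run over $n\in j+K\N_0$. Put
\[
H:=\oplus P_nAP_n,\qquad B:=\oplus P_n^{\rm out}AP_n,\qquad\Pi:=\oplus P_n^{\rm in},
\]
with the union of the $\Lambda_n$ as their common domain. For $\psi\in\im P_n$, \eqref{eq:cross} gives
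\[
\|(I-P_n)A\psi\|\le\delta\|\psi\|+\min\big(\|P_n^{\rm out}A\psi\|,\ \|A\|\,\|P_n^{\rm in}\psi\|\big).
\]
Combine this with $\|A^{-1}\|^{-1}\|\psi\|\le\|P_nA\psi\|+\|(I-P_n)A\psi\|$ and \eqref{eq:w}. It follows that
\[
M_1:=(H^2+B^\top B)^{-1}\qquad\text{and}\qquad M_2:=(H^2+\Pi)^{-1}
\]
exist. In particular, $H$ is invertible modulo $\cI(Y)$, with $Y$ as in Lemma \ref{lem:dim}.

Since $k+\max(d-1,1)\le2$, Theorem \ref{thm:gap} applies. For each small $\eps>0$ it provides an odd symmetric $H'=H+V$ with $\|V\|\le2\eps$ and $|H'|\ge\eps I$. Below, $O(\cdot)$ refers to the operator norm, with constants independent of $\eps$. Define
\[
Z=\oplus Z_n:=\tfrac12\,BM_1VM_2\Pi .
\]
This operator is even and band-dominated, $Z=O(\eps)$, and $Z_n=P_n^{\rm out}Z_nP_n^{\rm in}$. The shells of one residue class are disjoint. So
\[
G:=\sum_n(Z_n-Z_n^\top)
\]
is an even antisymmetric element of $\BDO(\Z^d)$ of norm $O(\eps)$.

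The operator $e^G$ is the product of the commuting rotations $U_n:=\exp(Z_n-Z_n^\top)$, each acting in its own shell. For $n'>n$, the rotation $U_{n'}$ is the identity on $\im P_n$. For $n'<n$, it maps $\im P_n$ onto itself. Hence $P_ne^{-G}Ae^GP_n$ is orthogonally equivalent to $P_nU_n^\top AU_nP_n$, and it remains to show that
\[
W:=\oplus P_nU_n^\top AU_nP_n
\]
is invertible. From $U_nP_n=P_n+Z_n+O(\eps^2)$ we get
\[
W=H+B^\top Z+Z^\top B+O(\eps^2),\qquad\text{where}\qquad B^\top Z=\tfrac12(I-H^2M_1)V(I-M_2H^2).
\]
With $R:=-\frac12HM_1V(I-M_2H^2)-\frac12HM_2V=O(\eps)$, this becomes
\[
W\ =\ H'+HR+R^\top H+O(\eps^2)\ =\ (I+R)^\top H'(I+R)+O(\eps^2).
\]
The first term on the right has an inverse of norm $O(1/\eps)$. So $W$ is invertible for small $\eps$.
\end{proof}

\subsection{Now: the full sequence}
\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
Condition \eqref{eq:w} is open in $A$, so the same $w$ and $K$ work for all operators near $A$. Uniform invertibility of a family of sections is also open in $A$.

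Apply Proposition \ref{prop:class} for $j=1,\dots,K$ in turn, each time to the operator produced by the previous step. Choose $G_j$ so small that \eqref{eq:w} and the conclusions for $1,\dots,j-1$ persist. Then $U=e^{G_1}\cdots e^{G_K}$ is even, orthogonal and as close to $I$ as we wish, and all sections of $U^\top AU$ are uniformly invertible.

By openness, it remains to approximate each $e^{G_j}$ by an even orthogonal band operator. First approximate $G_j$ by an even antisymmetric band operator. The graph of its nonzero entries has bounded degree, so its edges can be split into finitely many matchings. The operator is thus a finite sum of even antisymmetric operators, each block diagonal with blocks on one site or on two sites at bounded distance. The exponentials of their multiples are band operators, and the Lie--Trotter formula finishes the proof.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:generic}]
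Stability is open, and Theorem \ref{thm:main} gives density among the invertible operators. If $k+d\le2$, the invertible operators are themselves dense, by Theorem \ref{thm:gap} with $Y=X=\Z^d$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:pollution}]
Enlarge $C$ so that it is dense in $\R\setminus\Spec A$. For $\lambda\in C$, consider the set of all $U$ for which $U^\top(A-\lambda I)U$ has stable finite sections. It is open, and it is dense by Theorem \ref{thm:main} applied to $U^\top(A-\lambda I)U$. The group is a complete metric space, so Baire's theorem shows that the intersection over $\lambda\in C$ is a dense $G_\delta$ set. For $U$ in this intersection, the closed set $\limsup\Spec P_nU^\top AUP_n$ misses $C$. Its part outside $\Spec A$ is therefore nowhere dense.
\end{proof}

\begin{remark}
If $A$ is a band operator, then so is $U^\top AU$ in Theorem \ref{thm:main}. The inverses of its sections decay exponentially off the diagonal, uniformly in $n$ \cite{DMS}. So the sections are then stable on every $\ell^p$, $1\le p\le\infty$.
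\end{remark}

\section{The dimension bounds are sharp}
We return to complex scalars. Let $d\in\{2,3,4\}$, and let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices. Let $\Phi$ be multiplication by
\[
\frac{x_1+ix_2}{|x|}\quad(d=2),\qquad\frac12\Big(1+\frac{\sum_{j\le3}x_j\sigma_j}{|x|}\Big)\quad(d=3),\qquad\frac{x_4+i\sum_{j\le3}x_j\sigma_j}{|x|}\quad(d=4),
\]
with value $1$ at $x=0$. For $d=3,4$ it acts on an additional tensor factor $\C^2$. It is a projection for $d=3$ and unitary otherwise. Its commutator with any band-dominated operator is compact.

For invertible $B\in\BDO$, assumed selfadjoint if $d$ is even, define $\Ind B:=\ind T$, where
\[
\begin{array}{lll}
T=\Phi B\Phi+I-\Phi,&\quad R=\Phi B^{-1}\Phi+I-\Phi&\quad(d=3),\\[1mm]
T=Q\Phi Q+I-Q,&\quad R=Q\Phi^*Q+I-Q&\quad(d=2,4).
\end{array}
\]
Here $Q$ is the negative spectral projection of $B$, and $R$ is a Fredholm regularizer of $T$. The function $\Ind$ is locally constant.

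\begin{lemma}\label{lem:index}
Let $B$ be as above. Suppose that $B_n\to B$ entrywise, that $\oplus B_n$ is band-dominated and invertible, and that each $B_n-I$ has finite rank. For even $d$, suppose also that the $B_n$ are selfadjoint. Then $\Ind B=0$.
\end{lemma}
\begin{proof}[\bf Proof]
The sequences $B_n$, $B_n^{-1}$ and, for even $d$, $Q_n$ have band-dominated stacks. They converge strongly, together with their adjoints, to $B$, $B^{-1}$ and $Q$. The commutators of these stacks with $\oplus\Phi$ lie in $\cI(\{0\}\times\N)$. So the individual commutators with $\Phi$ converge in norm, to compact limits.

Each of $I-R_nT_n$ and $I-T_nR_n$ is a product of such a commutator with factors that converge strongly together with their adjoints. For instance, $I-R_nT_n$ equals
\[
\Phi B_n^{-1}(I-\Phi)[B_n,\Phi]\qquad\text{or}\qquad Q_n\Phi^*(I-Q_n)[\Phi,Q_n].
\]
Hence $R_nT_n\to RT$ and $T_nR_n\to TR$ in norm.

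Take a small disk around $0$ whose closure contains no nonzero spectral point of $RT$ or $TR$. For large $n$, the Riesz projections of $R_nT_n$ and $T_nR_n$ for this disk have the same finite ranks as those of $RT$ and $TR$. The operator $T_n$ intertwines its two Riesz projections and is an isomorphism between their kernels. So $\ind T_n$ is the difference of the two ranks, and likewise for $T$. Thus $\ind T=\ind T_n$, which is zero because $T_n-I$ has finite rank.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:sharp}]
Let $\Gamma_1,\dots,\Gamma_5$ be anticommuting Hermitian $4\times4$ involutions. Let $L_2,L_3,L_4$ be the block Laurent operators on $\Z^2,\Z^3,\Z^4$ with symbols
\begin{gather*}
\sum_{j\le2}\sin t_j\,\sigma_j+\Big(1-\sum_{j\le2}\cos t_j\Big)\sigma_3,\qquad
i\sum_{j\le3}\sin t_j\,\sigma_j+\Big(2-\sum_{j\le3}\cos t_j\Big)I,\\
\sum_{j\le4}\sin t_j\,\Gamma_j+\Big(3-\sum_{j\le4}\cos t_j\Big)\Gamma_5 .
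\end{gather*}
They are invertible. By the index theorems in \cite[Ch.\,6]{PrSB}, $\Ind L_d$ is, up to sign, the top Chern number of the negative eigenbundle of the symbol for $d=2,4$, and the three-dimensional winding number of the symbol for $d=3$. For these standard models the numbers are $\pm1$ \cite[Ch.\,2]{PrSB}.

The operator $L_2$ is Hermitian. The operators
\[
\begin{pmatrix}0&L_3\\L_3^\top&0\end{pmatrix}\qquad\text{and}\qquad
\begin{pmatrix}{\rm Re}\,L_4&-{\rm Im}\,L_4\\{\rm Im}\,L_4&{\rm Re}\,L_4\end{pmatrix}\ \cong\ L_4\oplus\overline{L_4}
\]
are complex symmetric and real symmetric, respectively; real and imaginary parts are taken entrywise. Both have index $\pm2$. For the first this follows from $L_3^\top=\sigma_2L_3\sigma_2$. For the second, $\overline\Phi=\sigma_2\Phi\sigma_2$ gives $\Ind\overline{L_4}=\Ind L_4$.

Let $A^0$ be one of these three operators, acting over $\Z^{d_0}$. For $d\ge d_0$, let $A$ act as $A^0$ on the layer $\Z^{d_0}\times\{0\}$ and as the identity elsewhere. Suppose that $B$ is close to $A$, belongs to the same class, and has a stable subsequence of sections. Along a tail of that subsequence, the operators $P_nBP_n+I-P_n$ are uniformly invertible.

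Their diagonal blocks off the layer are close to the identity, so we can form their Schur complements $B_n$ on the layer. These converge entrywise to the Schur complement of $B$, which is close to $A^0$, and they satisfy the hypotheses of Lemma \ref{lem:index}. So $\Ind A^0=0$, a contradiction.

The argument applies to any sequence of finite coordinate projections that converges strongly to $I$. We may therefore identify $\Z\times\{1,\dots,m\}$ with $\Z$ in the first coordinate and obtain examples with $m=1$.
\end{proof}

\section{$\ell^p(\Z)$: operators without symmetry}
\begin{proof}[\bf Proof of Theorem \ref{thm:1D}]
Both sets in the theorem are open, stability implies invertibility of $A$, and the plus-index is locally constant. So it suffices to consider invertible band operators $A$. For band operators, invertibility, the Fredholm index and stability do not depend on $p$ \cite{RaRoSi,Li:Book}, and we work in $\ell^2$. By \cite[Prop.\,4.3 and \S5]{LiSch}, $(A_n)$ is stable if and only if $A$ is invertible, and so are the compressions of its limit operators at $+\infty$ to the left half-line and of its limit operators at $-\infty$ to the right half-line.

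Suppose that $(A_n)$ is stable, and let $B$ be a limit operator of $A$ at $+\infty$. Then $B$ and its left half-line compression are invertible, so $\ind P_+BP_+=0$. By the index formula of \cite{RaRoRoe}, this is also the plus-index of $A$.

Conversely, let the plus-index be zero. The indices of the compressions of $A$ to two complementary half-lines add up to $\ind A=0$, and moving the endpoint does not change them. So all half-line compressions have index zero. We repeat Section \ref{sec:dim0} and Proposition \ref{prop:class} over $\C$, with adjoints in place of transposes, for
\[
\begin{pmatrix}0&A^*\\A&0\end{pmatrix},\qquad\text{with parity defined by }J=\diag(I,-I).
\]
In place of the $\Lambda_n$ we take the half-lines $\{x\le n\}$, $n\in\Z$, and the shells are intervals of length $K$ around their endpoints. Then $\dim Y\le0$.

Only the appeal to Lemma \ref{lem:mass} has to be replaced. On each component, the dimensions of the two eigenspaces of $J$ in $\im Q$ differ by the index of the half-line compression, because the nonzero singular values pair off. This index is zero, so $\im Q$ carries an odd selfadjoint involution, as required.

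We treat the $K$ residue classes of left half-lines in turn, and then the $K$ classes of right half-lines. Each step multiplies the operator on both sides by block diagonal unitaries with blocks of size $K$, arbitrarily close to $I$. Since the block size is fixed, they are close to $I$ on $\ell^p$ as well.

After $2K$ steps we have an invertible band operator $A'$, as close to $A$ on $\ell^p$ as we wish, whose half-line compressions are uniformly invertible on $\ell^2$. The lower bounds for these compressions and their adjoints pass to strong limits of translates. So all stability indicators of $(P_nA'P_n)$ are invertible, and the sequence is stable.
\end{proof}

\end{document}
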